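# When are all local maximizers of the penalized likelihood consistent for heavy-tailed autoregressive processes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalized conditional likelihood of a heavy-tailed autoregressive (AR) process is not concave, and numerical methods return one of its local maximizers. For symmetric unimodal innovations with a redescending score, we prove that all local maximizers are strongly consistent if and only if the smaller of two independent innovations, in absolute value, has a finite mean. For Student t and symmetric stable innovations with tail index $\nu$, this means $\nu>1/2$. In that range every local maximizer of the unpenalized or SCAD-penalized likelihood converges at the rate of the maximum likelihood estimator. The unpenalized likelihood has asymptotically one local maximum if $\nu\ge2$, and a finite random number of them if $1/2<\nu<2$. If $\nu<1/2$, every ball in the parameter space contains at least of order $N^{p(1-2\nu)}$ local maximizers, where $N$ is the sample size and $p$ the order. For the Student AR(1) model we find the exact constant, and a Poisson limit at $\nu=1/2$.

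**Keywords:** autoregressive process; heavy tails; multiple roots; penalized maximum likelihood estimation; Poisson limit; strong consistency

## 1. Introduction

Likelihood methods are attractive for AR($p$) processes with heavy-tailed innovations, because a large innovation carries much information about the coefficients. However, the logarithm of a heavy-tailed density is not concave. Sang and Sun [15] studied the penalized conditional maximum likelihood estimator (PCMLE) for such processes. Their strong consistency theorem concerns the global maximizer and assumes a finite variance. Their oracle theorem concerns a suitably chosen local maximizer and assumes a finite fourth moment. Their computations use a local algorithm, also for Student t innovations with infinite variance. This raises the question of whether it matters which local maximizer is found, and of how heavy the tails must be before it does.

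The available theory does not answer this question. For infinite-variance autoregressions, Davis, Knight and Liu [5] and Andrews, Calder and Davis [1] found the limit of the criterion on shrinking neighborhoods of the true parameter. For a nonconcave criterion this yields one well-behaved sequence of local maximizers. Xu, Xiang, Wang and Lin [16] select lags with a convex criterion, for which the question does not arise.

For independent data, Loh and Wainwright [11], Loh [10] and Mei, Bai and Montanari [12] control all stationary points of nonconvex criteria. They rely on restricted strong convexity or light-tailed gradients, and in robust regression heavy-tailed covariates are down-weighted. In an autoregression the covariates are as heavy-tailed as the errors, and the likelihood does not down-weight them. The closest precedent for counting false maxima is the theorem of Reeds [14] that their number for the Cauchy location likelihood is asymptotically Poisson with mean $1/\pi$. Those false maxima escape to infinity, so a compact parameter space removes them. The ones we find stay inside it.

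Our results are of three kinds. First, Theorem 1 gives a necessary and sufficient condition for the strong consistency of all local maximizers. The condition is much weaker than a finite mean, and it holds for Cauchy innovations. Second, under power tails with index $\nu>1/2$, Theorem 2 gives the rate of all local maximizers and describes their number. Third, Theorems 3 and 4 count the false maxima when $\nu\le1/2$. To our knowledge, neither the condition nor the transition at $\nu=1/2$ has been identified before.

We write $\|\cdot\|$ for the Euclidean norm, $\Rightarrow$ for weak convergence, and $\operatorname{osc}_D f=\sup_Df-\inf_Df$. The letters $c,C$ denote positive constants that may change from line to line. The order $p$ is fixed and the innovation density is known.

Section 2 states the results. Section 3 discusses the threshold and the LASSO and SCAD penalties, and Section 4 concludes. The proofs are in Section 5, and four lemmas are in the Appendix.

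## 2. Main results

Consider the stationary AR($p$) process
$$X_t=\theta_0\cdot Y_t+Z_t,\qquad Y_t=(X_{t-1},\dots,X_{t-p})^T,\qquad \theta_0=(\phi_{1,0},\dots,\phi_{p,0})^T.$$
The parameter space $\Theta$ is compact and convex, with $\theta_0$ in its interior. For instance, $\Theta$ may be a ball containing all causal parameter vectors. Let $g$ be the innovation density and $P_N$ a penalty. Given $X_{1-p},\dots,X_N$, put
$$L_N(\theta)=\sum_{t=1}^N\log g(X_t-\theta\cdot Y_t),\qquad Q_N(\theta)=L_N(\theta)-NP_N(\theta).$$
Let $\mathcal M_N$ be the set of all local maximizers of $Q_N$ on $\Theta$.

**Assumptions 1.**

1. The variables $Z,\{Z_t\}$ are i.i.d., and $E|Z|^q<\infty$ for some $q\in(0,1]$. Their density $g$ is positive, even, continuously differentiable, and strictly decreasing on $[0,\infty)$.
2. The score $\psi=-g'/g$ satisfies $|\psi(z)|\le C/(1+|z|)$.
3. $1-\phi_{1,0}z-\dots-\phi_{p,0}z^p\ne0$ for $|z|\le1$.
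4. $P_N$ is nonrandom and Lipschitz on $\Theta$, with constant $\mu_N\to0$.

**Theorem 1.** *Under Assumptions 1, the global maximizers of $Q_N$ converge to $\theta_0$ almost surely. Moreover,*
$$\sup_{\theta\in\mathcal M_N}\|\theta-\theta_0\|\to0\quad\text{almost surely}$$
*if and only if*
$$E\min(|Z_1|,|Z_2|)<\infty.\tag{1}$$
*If (1) fails, there is an $\varepsilon>0$ such that almost surely, for infinitely many $N$, the function $Q_N$ has an interior local maximizer at distance at least $\varepsilon$ from $\theta_0$.*

Write $\bar F(x)=P(|Z|>x)$. The expectation in (1) equals $\int_0^\infty\bar F^2$. By Hardy's inequality and the bound $zg(z)\le\bar F(z/2)$ for $z>0$, condition (1) is equivalent to
$$\int z^2g(z)^2\,dz<\infty.\tag{2}$$

The remaining results concern power tails.

**Assumptions 2.**

1. $g(z)\sim\kappa|z|^{-\nu-1}$ as $|z|\to\infty$, for some $\kappa,\nu>0$.
2. The score $\psi$ is infinitely differentiable, each derivative is bounded, and $\psi'$ has at most countably many zeros.

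**Example 1.** The Student t density with $\nu$ degrees of freedom satisfies all the conditions on $g$, with
$$\psi(z)=\frac{(\nu+1)z}{\nu+z^2},\qquad \kappa=\frac{\nu^{\nu/2}\,\Gamma((\nu+1)/2)}{\sqrt\pi\,\Gamma(\nu/2)}.$$
So does the symmetric stable density of index $\nu<2$. It is smooth, unimodal and analytic off the origin, with $g^{(k)}(z)=O(|z|^{-\nu-1-k})$ [17]. In both families, (1) holds exactly when $\nu>1/2$.

Define
$$a_N=\begin{cases}N^{1/\nu},&\nu<2,\\ (N\log N)^{1/2},&\nu=2,\\ N^{1/2},&\nu>2.\end{cases}$$
The next proposition says that, outside a ball of radius $O_P(1/a_N)$, the likelihood strictly decreases along every ray from $\theta_0$.

**Proposition 1.** *Under Assumptions 1 and 2 with $\nu>1/2$,*
$$\sup\{\|\theta-\theta_0\|:\ \theta\in\Theta,\ (\theta-\theta_0)\cdot\nabla L_N(\theta)\ge0\}=O_P(1/a_N).$$

**Assumptions 3.** The penalty is $P_N(\theta)=\sum_jp_N(|\phi_j|)$, where $\theta=(\phi_1,\dots,\phi_p)^T$ and $p_N$ is nondecreasing. For each $x>0$, the function $p_N$ is constant on $[x,\infty)$ for all large $N$.

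**Theorem 2.** *Let Assumptions 1, 2 and 3 hold with $\nu>1/2$.*

1. *$\sup_{\theta\in\mathcal M_N}\|\theta-\theta_0\|=O_P(1/a_N)$.*
2. *If $P_N=0$ and $\nu\ge2$, then $P(\#\mathcal M_N=1)\to1$.*
3. *If $P_N=0$ and $\nu<2$, then $\#\mathcal M_N\Rightarrow M$, where $M<\infty$ almost surely and $P(M\ge n)>0$ for every $n$.*

Here $M$ is the number of local maxima of the random function (11) below. When $\nu<1/2$, the local maximizers fill the parameter space.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\nu<1/2$. For every open ball $B\subset\Theta$,*
$$\lim_{c\downarrow0}\ \liminf_{N\to\infty}P\big(\#(\mathcal M_N\cap B)\ge cN^{p(1-2\nu)}\big)=1.$$

For the Student AR(1) model the exponent is exact, and we can find the constant. Let $\ell(u)=E\log g(Z_t-u\cdot Y_t)$.

**Theorem 4.** *Let $p=1$, $|\theta_0|<1$ and $P_N=0$, and let $g$ be the Student t density with $\nu\le1/2$. Let $J$ be a compact interval with $0\notin J$ and $\theta_0+J$ in the interior of $\Theta$. Denote by $M_N(J)$ the number of local maximizers in $\theta_0+J$, and put*
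$$\Lambda(J)=\frac{\kappa^2}{\nu(1-|\theta_0|^\nu)}\left(\frac{\nu+1}{2\sqrt\nu}\right)^{2\nu}\int_J\frac{du}{|u|^{1+\nu}\,|\ell'(u)|^{2\nu}}.$$

1. *If $\nu<1/2$, then $M_N(J)/N^{1-2\nu}\to\Lambda(J)$ in probability.*
2. *If $\nu=1/2$, then $M_N(J)\Rightarrow\mathrm{Poisson}(\Lambda(J))$.*

By Lemma 1, $\ell'$ is continuous and nonzero on $J$, so the integral is finite.

## 3. Discussion

The threshold has a simple heuristic explanation. Observation $t$ adds to the likelihood a ridge along the hyperplane $(\theta-\theta_0)\cdot Y_t=Z_t$, with slope of order $\|Y_t\|$. Away from $\theta_0$, the other observations together have slope of order $N$. So the ridge can trap a maximizer only if $\|Y_t\|$ is at least of order $N$. It lies away from $\theta_0$ only if $|Z_t|$ is comparable to $\|Y_t\|$. A false maximum therefore needs two innovations of size $N$ in quick succession. There are about $N^{1-2\nu}$ such pairs, and each choice of $p$ transversal ridges gives a candidate maximum.

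The LASSO and SCAD [7] penalties with tuning parameter $\lambda_N\to0$ satisfy part 4 of Assumptions 1, with $\mu_N=\sqrt p\,\lambda_N$. Theorems 1 and 3 apply to both, so neither penalty moves the threshold. SCAD, with its second parameter fixed, also satisfies Assumptions 3, while LASSO does not.

Suppose that $\nu\ge2$, $\lambda_N\to0$ and $a_N\lambda_N\to\infty$. On any ball $\|\theta-\theta_0\|\le K/a_N$, the SCAD penalty is eventually a constant plus $\lambda_N\sum_{j:\phi_{j,0}=0}|\phi_j|$, which is convex. The proof of part 2 of Theorem 2 then shows that $Q_N$ has exactly one local maximizer, with probability tending to one. In particular, for Student innovations with $\nu>4$, the local maximizer in the oracle theorem of [15] is the global PCMLE with probability tending to one. The case $\nu=2$ simulated in [15] is the heaviest tail for which the unpenalized likelihood has asymptotically a single local maximum on $\Theta$.

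## 4. Conclusion

The global PCMLE is consistent for every innovation law considered here, but an arbitrary local maximizer is strongly consistent exactly when $E\min(|Z_1|,|Z_2|)<\infty$. Under power tails, uniqueness is lost below $\nu=2$. The additional maxima attain the usual rate as long as $\nu>1/2$, and they become dense in $\Theta$ when $\nu<1/2$.

We have not proved an upper bound matching Theorem 3 for $p\ge2$. We have also not treated asymmetric densities or an unknown scale.

## 5. Proofs

We translate the parameter to $u=\theta-\theta_0$ and keep the symbols $L_N,Q_N,P_N,\Theta$. Let $\mathcal F_t=\sigma(Z_s:s\le t)$, and let $A$ be the companion matrix of the process. Then
$$Y_{t+1}=AY_t+Z_te_1,\qquad Y_t=\sum_{k\ge1}v_kZ_{t-k},\qquad v_k=A^{k-1}e_1.$$
The vectors $v_1,\dots,v_p$ form a triangular basis of $\mathbb R^p$, so $u\cdot Y_t\ne0$ almost surely for each $u\neq0$. By causality, $\|v_k\|\le C\rho^{2k}$ for some $\rho\in(0,1)$. Hence $E\|Y_t\|^q<\infty$ and
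$$\|Y_t\|\le C\sup_{k\ge1}\rho^k|Z_{t-k}|.\tag{3}$$

Under Assumptions 2, let $V(r)$ be $r^\nu$, $r^2\log(1/r)$ or $r^2$, according as $\nu<2$, $\nu=2$ or $\nu>2$. Then (3) gives, for $x>0$ and small $r$,
$$P(\|Y_t\|>x)\le Cx^{-\nu},\qquad E\big[\|rY_t\|^2;\ \|rY_t\|\le K\big]\le C_KV(r).\tag{4}$$

The sequence $(Z_t,Y_t)$ is stationary and ergodic. We use the uniform ergodic theorem [13]: averages of stationary ergodic random continuous functions on a compact set converge uniformly to their mean, almost surely, if the supremum norm is integrable.

### 5.1 Proof of Theorem 1

The bound on $\psi$ gives $|\log g(z)|\le C\log(2+|z|)$. Therefore
$$\sup_{u\in\Theta}|L_N(u)/N-\ell(u)|\to0\quad\text{a.s.}\tag{5}$$
The function $\ell$ is continuous, and by Jensen's inequality its only global maximizer is $0$. Since $\operatorname{osc}_\Theta P_N\to0$, the global maximizers are strongly consistent.

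**Sufficiency.** As in [12], we consider the derivative along rays,
$$R_N(u)=u\cdot\nabla L_N(u)=\sum_{t=1}^Nh(Z_t,u\cdot Y_t),\qquad h(z,x)=x\psi(z-x).$$
Both $\psi(z)$ and $z\psi(z)$ are bounded. Writing $x=z-(z-x)$, we obtain
$$|h(z,x)|\le C\min(|x|,1+|z|).\tag{6}$$
By subadditivity of the minimum and the Cauchy–Schwarz inequality,
$$E\min(\|Y_t\|,|Z_t|)\le\sum_{k:v_k\ne0}\int_0^\infty\bar F(x/\|v_k\|)\bar F(x)\,dx\le\sum_k\|v_k\|^{1/2}\int_0^\infty\bar F^2 .$$
Under (1), $\sup_{u\in\Theta}|h(Z_t,u\cdot Y_t)|$ is therefore integrable. With $\eta(x)=Eh(Z,x)$, it follows that
$$\sup_{u\in\Theta}|R_N(u)/N-E\eta(u\cdot Y_t)|\to0\quad\text{a.s.}\tag{7}$$
By Lemma 1, the limit is continuous, and it is negative for $u\ne0$.

A local maximizer $u$ satisfies $Q_N((1-s)u)\le Q_N(u)$ for small $s>0$. Hence $R_N(u)\ge-N\mu_N\|u\|$. By (7), all such points tend to $0$ uniformly.

**Necessity.** Suppose that (1) fails. We show that the last observation creates a false maximum infinitely often.

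Choose $r$ such that the ball $\|u\|\le r$ lies in the interior of $\Theta$. Then choose $\varepsilon<\min(r,1)/2$ with $\min_{\|u\|\le2\varepsilon}\ell>\max_{\|u\|=r}\ell$. Write
$$Q_N(u)=H_N(u)+\log g(Z_N-u\cdot Y_N),$$
where $H_N=L_{N-1}-NP_N$ is $\mathcal F_{N-1}$-measurable. Let $G_N\in\mathcal F_{N-1}$ be the event that
$$\operatorname{osc}_{\|u\|\le r}H_N\le C_0N\qquad\text{and}\qquad\min_{\|u\|\le2\varepsilon}H_N>\max_{\|u\|=r}H_N.$$
By (5), for large $C_0$ this event holds for all large $N$, almost surely.

On $G_N$, put $y=\|Y_N\|$, $e=Y_N/y$ and $d=\log g(0)-\log g(1)>0$. Define the continuous profile
$$f(s)=\max\{H_N(u):\|u\|\le r,\ u\cdot e=s\},\qquad \varepsilon\le s\le2\varepsilon.$$
Call $s$ *good* if $f(s')<f(s)+d$ for some $s'\in[\varepsilon,s-1/y]$.

Suppose that $s=Z_N/y$ is good, and maximize $Q_N$ over the cap $\{\|u\|\le r,\ u\cdot e\ge s'\}$. The value $f(s)+\log g(0)$ is attained on the slice $u\cdot e=s$. On the flat face of the cap,
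$$Q_N\le f(s')+\log g(1)<f(s)+\log g(0).$$
On the spherical face,
$$Q_N<H_N(se)+\log g(0)\le f(s)+\log g(0).$$
So the maximum is attained in the interior of the cap, at a local maximizer of norm at least $\varepsilon$.

Next we show that most points are good. If $s_1<\dots<s_n$ are not good and their gaps are at least $1/y$, then $f(s_i)\ge f(s_{i+1})+d$. This forces $n\le1+C_0N/d$. Taking a maximal such family shows that the points which are not good have measure at most $2(1+C_0N/d)/y$. This is at most $\varepsilon/2$ when $y\ge KN$, for a large constant $K$.

Given $\mathcal F_{N-1}$, the density of $Z_N/y$ on $[\varepsilon,2\varepsilon]$ is at least $yg(y)$. On $G_N$, the conditional probability that $Z_N/y$ is good is therefore at least $\varepsilon\chi_N/2$, where
$$\chi_N=\|Y_N\|\,g(\|Y_N\|)\,\mathbf 1\{\|Y_N\|\ge KN\}\le1.$$

Lévy's conditional Borel–Cantelli theorem states that a series of uniformly bounded, nonnegative, adapted variables diverges almost surely exactly where the series of their one-step conditional means does. Applying it twice, we need only show that $\sum_NE(\chi_N\mid\mathcal F_{N-2})=\infty$.

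If $\|AY_{N-1}\|\le K$ and $Z_{N-1}=z\ge2KN$, then $z/2\le\|Y_N\|\le2z$. Thus
$$E(\chi_N\mid\mathcal F_{N-2})\ge b_N\mathbf 1\{\|AY_{N-1}\|\le K\},\qquad b_N=\frac12\int_{2KN}^\infty zg(2z)^2\,dz.$$
The sequence $b_N$ is nonincreasing, and $\sum b_N=\infty$ because (2) fails. For large $K$, the indicators have a positive limiting frequency by the ergodic theorem. Summation by parts shows that the series diverges almost surely. ∎

### 5.2 Proof of Proposition 1

Condition (1) holds, so by (7) it suffices to consider $\|u\|\le r_0$ for a small fixed $r_0$. Let $r\le r_0$, $K\ge1$ and $y_t=rY_t$. For $1\le\|w\|\le2$, write $R_N(rw)=I_1+I_2+I_3$, where
$$\begin{aligned}
I_1&=\sum_t\eta(w\cdot y_t)\mathbf 1\{\|y_t\|\le K\},\\
I_2&=\sum_t[h(Z_t,w\cdot y_t)-\eta(w\cdot y_t)]\mathbf 1\{\|y_t\|\le K\},\\
I_3&=\sum_th(Z_t,w\cdot y_t)\mathbf 1\{\|y_t\|>K\}.
\end{aligned}$$

Let $S_r=\sum_ty_ty_t^T\mathbf 1\{\|y_t\|\le1\}$. By Lemma 1, $I_1\le-cw^TS_rw$. By Lemma 2, on an event that does not depend on $r$ and whose probability tends to one,
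$$I_1\le-c_1NV(r)+C\|\Delta_r\|,\qquad\text{where } E\|\Delta_r\|^2\le CNV(r).\tag{8}$$
These constants do not depend on $K$.

The sum $I_2$ is a martingale with values in the Hilbert Sobolev space $H^p(\{\|w\|<2\})$, whose norm dominates a multiple of the supremum norm. Since the derivatives of $\psi$ are bounded, its increments have norm at most $C_K\|y_t\|\mathbf 1\{\|y_t\|\le K\}$. Orthogonality of the increments and (4) give
$$E\sup_w I_2^2\le C_KNV(r).\tag{9}$$

For $I_3$, (6) gives $|h(z,x)|\le C|x|^{1/2}(1+|z|)^{1/2}$. Let
$$T(x)=\sum_t(1+|Z_t|)^{1/2}\mathbf 1\{\|Y_t\|>x\},\qquad T^*=\sup_{x>0}x^\nu T(x)/N.$$
By Lemma 3, $T^*=O_P(1)$. Since $\nu>1/2$ and $r^\nu\le CV(r)$,
$$\sup_w|I_3|\le C\sum_{i\ge0}(2^iK)^{1/2}\,T(2^iK/r)\le CT^*K^{1/2-\nu}NV(r).\tag{10}$$

Given $\varepsilon>0$, choose $K$ so that, with probability at least $1-\varepsilon$, the bound (10) is below $c_1NV(r)/3$ for all $r$ simultaneously. Now take $r_j=2^j/a_N\le r_0$. In each of the three cases, $NV(r_j)\ge c2^{j/2}$. By (8), (9) and Chebyshev's inequality, the probability that $R_N\ge0$ somewhere on a shell $r_j\le\|u\|\le2r_j$ with $j\ge j_0$ is at most
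$$\varepsilon+o(1)+C_K\sum_{j\ge j_0}2^{-j/2}.$$
Taking $j_0$ large finishes the proof. ∎

### 5.3 Proof of Theorem 2

**Part 1.** By Theorem 1, all local maximizers eventually lie in any given neighborhood of $0$. On a small fixed neighborhood, Assumptions 3 give $P_N((1-s)u)\le P_N(u)$ for $0\le s\le1$ and large $N$. Every local maximizer then satisfies $R_N(u)\ge0$, and Proposition 1 applies.

For the other parts, put $r=1/a_N$, $y_t=rY_t$ and $W_N(w)=L_N(rw)-L_N(0)$. By (4), $\max_t\|y_t\|=O_P(1)$ and $\sum_t\|y_t\|^2=O_P(1)$.

**Part 2.** If $\nu\ge2$, then $Nr^{\min(\nu,3)}\to0$. By (4), $\max_t\|y_t\|=o_P(1)$ and $NE[\|y_t\|^4;\|y_t\|\le1]\to0$. Hence, uniformly on bounded sets,
$$\nabla^2W_N(w)=-\sum_t\psi'(Z_t-w\cdot y_t)y_ty_t^T=-E\psi'(Z)\,S_r+o_P(1).$$
Indeed, removing $w\cdot y_t$ costs $O(\sum_t\|y_t\|^3)=o_P(1)$. After truncation at $\|y_t\|\le1$, centering $\psi'(Z_t)$ leaves a martingale whose variance tends to zero.

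Now $E\psi'(Z)=E\psi(Z)^2>0$, and by Lemma 2 the smallest eigenvalue of $S_r$ is at least $c-o_P(1)$. So $W_N$ is strictly concave on any fixed ball with probability tending to one. Together with part 1, this proves uniqueness.

**Part 3.** The score is bounded and Lipschitz, with $E\psi(Z)=0$, and the innovations are regularly varying with index $\nu<2$. Under these conditions, Davis, Knight and Liu [5] proved that $W_N\Rightarrow W$ in the topology of locally uniform convergence (see also [1]), where
$$W(w)=\sum_{i,k\ge1}\big[\log g(Z_{ik}-\xi_i\,v_k\cdot w)-\log g(Z_{ik})\big].\tag{11}$$
Here the $\xi_i$ are the points of a Poisson process with intensity $\kappa|x|^{-\nu-1}dx$, in decreasing order of modulus. The $Z_{ik}$ are i.i.d. copies of $Z$, independent of the $\xi_i$.

Since $\sum_{i,k}\|\xi_iv_k\|^2<\infty$, the series can be differentiated termwise to all orders once its linear part is separated. Also, the third derivatives of $W_N$ are bounded by $C\sum_t\|y_t\|^3=O_P(1)$. Hence $W_N\Rightarrow W$ in $C^2$ on compact sets.

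*The critical points of $W$ are nondegenerate.* Condition on everything except $z=(Z_{ik})_{i\le2,\,k\le p}$. We have
$$\frac{\partial\,\nabla W}{\partial z_{ik}}=\psi'(z_{ik}-\xi_iv_k\cdot w)\,\xi_iv_k.$$
These vectors span $\mathbb R^p$ unless, for some $k$, the factor $\psi'$ vanishes for both $i=1$ and $i=2$. That would put $z_{1k}/\xi_1-z_{2k}/\xi_2$ in a fixed countable set. So for almost every $z$, the map $(w,z)\mapsto\nabla W$ is a submersion at $(w,z)$ for all $w$. Apply the parametric form of Sard's theorem on the open set where the map is a submersion. It follows that $0$ is almost surely a regular value of $w\mapsto\nabla W(w)$.

*The count converges.* Nondegenerate critical points persist, with their type, under small $C^2$ perturbations. By Skorokhod's representation and Proposition 1, the probability that $W$ has a critical point of norm greater than $K$ tends to zero as $K\to\infty$. The critical points of $W$ are thus bounded and isolated, hence finite in number. On a ball containing them all in its interior, $W_N$ eventually has the same number $M$ of local maxima as $W$. Part 1 excludes further maxima of $W_N$, so $\#\mathcal M_N\Rightarrow M$.

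*The limit is unbounded.* Put $G(w)=\sum_k[\log g(v_k\cdot w)-\log g(0)]$, so that $G(w)<G(0)$ for $w\ne0$. Choose a unit vector $e$ with $v_k\cdot e\ne0$ whenever $v_k\ne0$. By dominated convergence,
$$\sup_{\|w\|\le1}\|\nabla G(w+se)\|\to0\quad\text{as }|s|\to\infty.$$
For large $s$, the function $F(w)=\sum_{i=1}^nG(w-ise)$ is therefore strictly larger at each point $ise$ than anywhere on the unit sphere around it. Every continuous function close enough to $F-F(0)$ on these $n$ disjoint balls has at least $n$ local maxima.

Consider the event that exactly $n$ of the $\xi_i$ lie outside $[-1,1]$, that these lie in $[b,(1+\varepsilon)b]$, and that $|Z_{ik}-is\,v_k\cdot e|<\varepsilon$ for $i\le n$ and $k\le k_0$. It has positive probability. On this event, for large $k_0$ and small $\varepsilon$, the terms $i\le n$ of $W(w/b)$ approximate $F(w)-F(0)$ on the balls as closely as we wish. The terms $i>n$ form a continuous function that vanishes at $0$, has a conditional law free of $b$, and is evaluated at $w/b$. They are negligible in probability as $b\to\infty$. Hence $P(M\ge n)>0$. ∎

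### 5.4 Proof of Theorem 3

Let $m=\lceil\log^2N\rceil$. Put $\tilde v_k=v_k$ for $1\le k\le m$, and $\tilde v_k=0$ otherwise. Define
$$\tilde Y_t=\sum_k\tilde v_kZ_{t-k},\qquad l_t(u)=\log g(Z_t-u\cdot\tilde Y_t).$$
By Lemma 4, $\sup_\Theta|L_N-\sum_tl_t|=o_P(1)$.

Choose nondegenerate compact intervals $J_1,\dots,J_p$, none containing $0$, such that
$$D=\{u:v_j\cdot u\in J_j\text{ for all }j\le p\}\subset B.$$
Fix $K\ge1$ and put $b=KN$. The constants below do not depend on $K$.

**Step 1: ridges.** Call $t\in(3m,N-3m]$ a *ridge of type $j$* if
$$b\le Z_{t-j}\le2b,\qquad Z_t/Z_{t-j}\in J_j,$$
and $|Z_s|\le N^{1/4}$ for all other $s$ with $|s-t|\le3m$. This event has probability $\pi_j\asymp b^{-2\nu}$. A ridge has only one type, and distinct ridges are more than $3m$ apart. The indicators are $6m$-dependent and $N\pi_j/m\to\infty$. By Chebyshev's inequality there are $(1+o_P(1))N\pi_j$ ridges of type $j$.

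For $\tau=(t_1,\dots,t_p)$, let $E_\tau$ be the event that each $t_j$ is a ridge of type $j$. When it is nonempty, $E_\tau$ constrains $p$ disjoint pairs of innovations. It also imposes on $O(m)$ other innovations a condition of probability $1-o(1)$. So $P(E_\tau)\le(1+o(1))\prod_j\pi_j$.

Given $E_\tau$ and all innovations other than $Z_{t_1},\dots,Z_{t_p}$, the ratios $x_j=Z_{t_j}/Z_{t_j-j}$ are independent, with densities bounded by $C$. Define $u_\tau\in D$ by $v_j\cdot u_\tau=x_j$, and define the vertex $u^*_\tau$ by $\tilde Y_{t_j}\cdot u_\tau^*=Z_{t_j}$ for $j\le p$. Since
$$\tilde Y_{t_j}=Z_{t_j-j}\big(v_j+O(N^{-3/4})\big),$$
both points have conditional densities bounded by $C$, and $\|u^*_\tau-u_\tau\|=O(N^{-3/4})$.

The cell
$$D_\tau=\{u:|Z_{t_j}-u\cdot\tilde Y_{t_j}|\le1\text{ for all }j\}$$
lies between the balls of radii $c/b$ and $\varrho=C/b$ around $u_\tau^*$. It is contained in $B$ for large $N$. On its boundary, $\sum_jl_{t_j}$ is at least $d=\log g(0)-\log g(1)$ below its value at $u_\tau^*$. We now bound the effect of the other observations,
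$$\Omega_\tau=\sum_{s\notin\tau}\operatorname{osc}_{D_\tau}l_s.$$

**Step 2: distant observations.** On the ball of radius $\varrho$ around $u$, the oscillation of $u'\mapsto\log g(z-u'\cdot y)$ is at most
$$\|y\|\int_{-\varrho}^{\varrho}\big|\psi(z-u\cdot y-x\|y\|)\big|\,dx.$$
Integrate over $u\in B$, first in the direction of $y$. The bound on $\psi$ shows that the result is at most $C\varrho\log(2+\|y\|)$.

If $|s-t_j|>2m$ for all $j$, then $(Z_s,\tilde Y_s)$ involves none of the $p$ pairs. Since $u_\tau^*$ has a bounded conditional density,
$$E(\operatorname{osc}_{D_\tau}l_s\mid E_\tau)\le C\varrho\,E\log(2+\|\tilde Y_s\|)\le C\varrho.$$
The sum over these $s$ has conditional mean at most $C/K$.

**Step 3: nearby observations.** Let $s=t_j+k$ with $0<|k|\le2m$. If $\|\tilde Y_s\|\le N^{3/4}$, then $\operatorname{osc}_{D_\tau}l_s\le CN^{-1/4}$. Otherwise $s>t_j-j$, so $|Z_s|\le N^{1/4}$. In that case we use
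$$\tilde Y_s=Z_{t_j-j}(\tilde v_{k+j}+x_j\tilde v_k)+O(N^{1/4}),\qquad u_\tau\cdot\tilde Y_s=Z_{t_j-j}\,f_{jk}(u_\tau)+O(N^{1/4}),$$
where $f_{jk}(u)=u\cdot\tilde v_{k+j}+(u\cdot v_j)(u\cdot\tilde v_k)$.

Put $\sigma_{jk}=\|\tilde v_{k+j}\|+\|\tilde v_k\|$. By equivalence of norms on quadratic polynomials, $\sup_D|f_{jk}|\ge c\sigma_{jk}$. The Remez inequality [2] states that a polynomial $f$ of degree at most two satisfies $|f|<\varepsilon\sup_D|f|$ only on a subset of $D$ of measure at most $C\varepsilon^{1/2}$. So, outside an event of conditional probability $O(mN^{-1/8})$,
$$|f_{jk}(u_\tau)|\ge N^{-1/4}\sigma_{jk}\quad\text{for all }j,k.$$

When $\|\tilde Y_s\|>N^{3/4}$ we have $b\sigma_{jk}\ge c\|\tilde Y_s\|$. For $u\in D_\tau$, it follows that
$$|Z_s-u\cdot\tilde Y_s|\ge cN^{-1/4}\|\tilde Y_s\|-CN^{-3/4}\|\tilde Y_s\|-CN^{1/4}\ge c'N^{-1/4}\|\tilde Y_s\|.$$
Hence $\|\nabla l_s\|\le CN^{1/4}$ on $D_\tau$. Altogether the nearby observations contribute $O(mN^{-1/4})$ to $\Omega_\tau$. With Step 2, this gives for any fixed $d'>0$, uniformly in $\tau$,
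$$P(\Omega_\tau>d'\mid E_\tau)\le C/(Kd')+o(1).\tag{12}$$

**Step 4: counting.** Suppose that $D_\tau$ meets $D_{\tau'}$ for some $\tau'\ne\tau$, and take $t'\in\tau'\setminus\tau$. On $D_\tau$, the residual $Z_{t'}-u\cdot\tilde Y_{t'}$ ranges over an interval of length at least $c$ that meets $[-1,1]$. Since $g$ is strictly monotone on each half-line, $\Omega_\tau\ge d''$ for a constant $d''>0$.

Fix $0<d'<\min(d/2,d'')$. The cells with $\Omega_\tau\le d'$ are then pairwise disjoint. The term $NP_N$ oscillates by at most $2N\mu_N\varrho\to0$ on each cell, and the truncation error is $o_P(1)$ uniformly. So, with probability tending to one, $Q_N$ is larger at the vertex of every such cell than on its boundary. Each of these cells contains a local maximizer.

There are $(1+o_P(1))N^p\prod_j\pi_j$ cells in total. By (12) and Markov's inequality, with probability at least $1-C/K-o(1)$, the number with $\Omega_\tau\le d'$ is at least
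$$\tfrac12N^p\prod_j\pi_j\ge cK^{-2p\nu}N^{p(1-2\nu)}.$$
Letting $K\to\infty$ proves the theorem. ∎

### 5.5 Proof of Theorem 4

We adapt the pairing of zeros and critical points known for random polynomials [9]. Put $\zeta_t=Z_t/Y_t+i\sqrt\nu/|Y_t|$. Then $L_N'$ extends to the rational function
$$L_N'(w)=\frac{\nu+1}2\sum_t\left(\frac1{\zeta_t-w}+\frac1{\bar\zeta_t-w}\right).$$

Let $J'$ be a compact interval that contains $J$ in its interior and does not contain $0$. For small $s$, a point $\zeta_t$ within distance $s$ of $J'$ must have $|Y_t|\ge\sqrt\nu/s$ and $|Z_t|\ge c|Y_t|$. If it is within $s$ of a given $u\in J'$, then $Z_t$ also lies in an interval of length $2s|Y_t|$. The tail of $g$ and (4) therefore give, for all $s>0$ and $u\in J'$,
$$P(|\zeta_t-u|\le s\mid\mathcal F_{t-1})\le Cs^{1+\nu},\qquad P(\operatorname{dist}(\zeta_t,J')\le s)\le Cs^{2\nu}.\tag{13}$$

Choose $\gamma<1$ with $\gamma(1+\nu)>1$ and $\gamma(1+3\nu)>1+2\nu$. Put $\delta=N^{-\gamma}$, and let $U$ be the union of the open discs of radius $\delta$ around all the poles.

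**Step 1: the components of $U$ are small.** By (13), the probability that some disc of radius $4k\delta$ centered on $J$ contains $k$ of the $\zeta_t$ is at most $C_k\delta^{-1}(N\delta^{1+\nu})^k$. This tends to zero for a large fixed $k$. Outside this event, every component of $U$ meeting $J$ consists of fewer than $2k$ discs, and has diameter less than $4k\delta$.

Counting pairs with (13), the expected number of poles in those components which contain two or more $\zeta_t$ is
$$O(N^2\delta^{2\nu}\delta^{1+\nu})=o(N^{1-2\nu}).\tag{14}$$
Also, with probability tending to one, no pole is within $4k\delta$ of an endpoint of $J$.

**Step 2: the derivative outside $U$.** We claim that
$$\sup\big\{|L_N'(w)/N-\ell'(\operatorname{Re}w)|:\ w\notin U,\ \operatorname{Re}w\in J',\ |\operatorname{Im}w|\le4k\delta\big\}=o_P(1).\tag{15}$$
Let $f_t(w)$ be the $t$-th term of $L_N'(w)$ with the kernel $1/z$ replaced by $\bar z/\max(|z|,\delta)^2$. This changes nothing outside $U$, and $f_t$ is Lipschitz with constant $C\delta^{-2}$. With $u=\operatorname{Re}w$ and $s=|\zeta_t-u|$,
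$$|f_t(w)|\le\frac C{\max(s,\delta)},\qquad |f_t(w)-Y_t\psi(Z_t-uY_t)|\le C\min\Big(\frac1s,\frac\delta{s^2}\Big).$$
Integrating these bounds with (13) gives
$$E(|f_t(w)|^2\mid\mathcal F_{t-1})\le C/\delta,\qquad E(f_t(w)\mid\mathcal F_{t-1})=\eta(uY_t)/u+O(\delta^\nu).$$

By Bernstein's inequality for martingales [8], the centered sum of the $f_t(w)$ exceeds $\varepsilon N$ in modulus with probability at most $4\exp(-c_\varepsilon N\delta)$. A union bound over a grid of mesh $\delta^3$ makes this estimate uniform in $w$. Finally, $N^{-1}\sum_t\eta(uY_t)/u\to\ell'(u)$ uniformly on $J'$, by Lemma 1 and the uniform ergodic theorem. This proves (15).

**Step 3: counting zeros.** By (15), all critical points in $J$ lie in $U$. On the boundary of a component meeting $J$, the function $\operatorname{Re}L_N'$ has a constant sign. By the argument principle, the component contains as many zeros as poles. By (14), we may therefore ignore components with two or more $\zeta_t$.

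Consider a component whose only poles are $\zeta_t$ and $\bar\zeta_t$, and put $\alpha_t=Z_t/Y_t$. The $t$-th term of $L_N'$ is $O(1/\delta)=o(N)$ on the boundary. The sum of the other terms is holomorphic in the component. By (15) and the maximum principle, at real points of the component we have
$$L_N'(u)=Y_t\psi(Z_t-uY_t)+N\ell'(\alpha_t)+o_P(N),$$
uniformly over all such components.

Let $\psi^*=\max\psi=(\nu+1)/(2\sqrt\nu)$. The first term takes its extreme values $\pm\psi^*|Y_t|$ at $\alpha_t\mp\sqrt\nu/|Y_t|$. These points lie in the component when $|Y_t|\ge cN$. If $\psi^*|Y_t|\le(1-\varepsilon)N|\ell'(\alpha_t)|$, there is no real zero. If $\psi^*|Y_t|>(1+\varepsilon)N|\ell'(\alpha_t)|$, then $L_N'$ changes sign twice. It has only two zeros in the component, so there is exactly one local maximum.

Up to $o_P(N^{1-2\nu})$, the count $M_N(J)$ thus lies between $C_N(1+\varepsilon)$ and $C_N(1-\varepsilon)$, where
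$$C_N(\lambda)=\#\{t\le N:\ \alpha_t\in J,\ \psi^*|Y_t|>\lambda N|\ell'(\alpha_t)|\}.$$

**Step 4: the limit.** Put $x(u)=\lambda|\ell'(u)|/\psi^*$. The conditional probabilities, given $\mathcal F_{t-1}$, of the events counted by $C_N(\lambda)$ are each $O(N^{-\nu})$. Their sum is
$$\int_J\sum_t|Y_t|\,g(uY_t)\,\mathbf 1\{|Y_t|>Nx(u)\}\,du.$$
By the tail of $g$ and Lemma 4, this equals
$$N^{1-2\nu}\left(\frac{\kappa^2}{\nu(1-|\theta_0|^\nu)}\int_J\frac{du}{|u|^{1+\nu}x(u)^{2\nu}}+o_P(1)\right)=N^{1-2\nu}\big(\lambda^{-2\nu}\Lambda(J)+o_P(1)\big).$$
The count minus this sum is a martingale with variance $O(N^{1-2\nu})$. Letting $\varepsilon\to0$ proves part 1.

A count of adapted events converges to a Poisson law if the largest conditional probability tends to zero and the sum of the conditional probabilities tends to a constant, both in probability [6]. For $\nu=1/2$ this gives $C_N(\lambda)\Rightarrow\mathrm{Poisson}(\Lambda(J)/\lambda)$. Letting $\varepsilon\to0$ proves part 2. ∎

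## 6. Appendix

**Lemma 1.** *Under Assumptions 1, the function $\eta(x)=xE\psi(Z-x)$ is bounded and continuous, and it is negative for $x\ne0$. If $p=1$, then $\ell'(u)=E\eta(uY_t)/u$ for $u\ne0$. If Assumptions 2 also hold, then $\eta(x)\le-cx^2$ for $|x|\le2$.*

**Proof.** Continuity follows from dominated convergence. Since $\psi$ is odd,
$$E\psi(Z-x)=\int_0^\infty\psi(s)\,[g(s+x)-g(s-x)]\,ds.$$
The bracket has the sign of $-x$. On $(0,\infty)$, the function $\psi$ is nonnegative and not identically zero. So $\eta(x)<0$ for $x\ne0$.

Monotonicity and the moment condition give $g(x)\le C|x|^{-1-q}$. Splitting at $|Z-x|=|x|/2$, we obtain
$$E|\psi(Z-x)|\le\frac C{1+|x|}+Cg(x/2)\log(2+|x|)\le\frac C{1+|x|}.$$
So $\eta$ is bounded. The same bound justifies Fubini's theorem in
$$\ell(u_2)-\ell(u_1)=E\int_{u_1}^{u_2}Y_t\psi(Z_t-uY_t)\,du$$
on intervals not containing $0$, which gives the formula for $\ell'$. Finally, under Assumptions 2, $\eta(x)/x^2\to-E\psi'(Z)=-E\psi(Z)^2<0$ as $x\to0$. ∎

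**Lemma 2.** *Under Assumptions 1 and 2, there are $r_0,c>0$ and events of probability tending to one on which, for all $r\le r_0$,*
$$S_r=\sum_{t=1}^Nr^2Y_tY_t^T\mathbf 1\{\|rY_t\|\le1\}\succeq cNV(r)I+\Delta_r.$$
*Here $\Delta_r$ is a random matrix with $E\|\Delta_r\|^2\le CNr^{\min(\nu,3)}\le CNV(r)$.*

**Proof.** Call the summands $B_t$, and put $\Delta_r=\sum_t[B_t-E(B_t\mid\mathcal F_{t-p-1})]$. The centered terms are uncorrelated at lags of $p$ or more. By (4), $E[\|rY_t\|^4;\|rY_t\|\le1]\le Cr^{\min(\nu,3)}$. This gives the bound on $\Delta_r$.

Write $Y_t=A^pY_{t-p}+\sum_{k\le p}v_kZ_{t-k}$. Choose $K_0$ with $P(\|A^pY_t\|\le K_0)>1/2$. With probability tending to one, at least $N/2$ indices $t$ satisfy $\|A^pY_{t-p}\|\le K_0$.

For such $t$, and for small $r$ and $c_0$, the event $\max_{k\le p}|Z_{t-k}|\le c_0/r$ implies $\|rY_t\|\le1$. Restrict the conditional expectation to this event. The cross terms vanish by symmetry, so
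$$E(B_t\mid\mathcal F_{t-p-1})\succeq c\,r^2E[Z^2;|Z|\le c_0/r]\sum_{k\le p}v_kv_k^T\succeq cV(r)I.$$
The remaining conditional expectations are positive semidefinite. ∎

**Lemma 3.** *Under Assumptions 1 and 2 with $\nu>1/2$, the variable $T^*$ of Section 5.2 is $O_P(1)$.*

**Proof.** The weights $\omega_t=(1+|Z_t|)^{1/2}$ are integrable. For $k\ge1$, put
$$T_k^*=\sup_{x\ge0}\frac1{N\bar F(x)}\sum_{t=1}^N\omega_t\mathbf 1\{|Z_{t-k}|>x\}.$$
Split the indices into two classes by the parity of $\lfloor t/k\rfloor$. Within a class, the weights are independent of the variables $Z_{t-k}$. Given the weights, the sum over the class divided by $\bar F(x)$ is a nonnegative martingale in $x$. This is the martingale behind Daniels' inequality for the empirical distribution function [4].

Doob's inequality gives $P(T_k^*>\lambda)\le C/\lambda$, uniformly in $k$ and $N$. So, with probability at least $1-C/\lambda$, we have $T_k^*\le\lambda\rho^{-k\nu/2}$ for all $k$. On this event (3) gives $T^*\le C\sum_k\rho^{k\nu}T_k^*\le C\lambda$. ∎

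**Lemma 4.** *Let Assumptions 1 and 2 hold, and let $\tilde Y_t$ be as in Section 5.4. Then $\sum_{t\le N}\|Y_t-\tilde Y_t\|=o_P(1)$. If $p=1$ and $\nu<1$, then*
$$N^{2\nu-1}\sum_{t\le N}|Y_t|^{-\nu}\mathbf 1\{|Y_t|>Nx\}\to\frac{\kappa\,x^{-2\nu}}{\nu(1-|\theta_0|^\nu)}$$
*in probability, uniformly for $x$ in compact subsets of $(0,\infty)$.*

**Proof.** We have $E\|Y_t-\tilde Y_t\|^q\le C\rho^{2qm}$, which decays faster than any power of $N$. This proves the first claim.

For $p=1$, the tail formula for linear processes [3] gives
$$P(|Y_t|>x)\sim\sum_{k\ge0}|\theta_0|^{k\nu}\,\bar F(x)\sim\beta x^{-\nu},\qquad\beta=\frac{2\kappa}{\nu(1-|\theta_0|^\nu)}.$$
Hence $\#\{t\le N:|\tilde Y_t|>Nx\}$ has mean asymptotic to $\beta x^{-\nu}N^{1-\nu}$. By $m$-dependence, its variance is at most $2m+1$ times its mean. Therefore
$$N^{\nu-1}\#\{t\le N:|Y_t|>Nx\}\to\beta x^{-\nu}$$
in probability, for each $x>0$. Integrating the bounded continuous function $y^{-\nu}$ over $(x,\infty)$ against these tail measures gives the limit $\beta x^{-2\nu}/2$. Monotonicity in $x$ makes the convergence locally uniform. ∎
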